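\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage{hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\SREV}{SREV}
\DeclareMathOperator{\BREV}{BREV}
\DeclareMathOperator{\PREV}{PREV}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\allowdisplaybreaks

\begin{document}
\title{Optimal Revenue up to $O(\min\{\SREV,\BREV\})$\\ for an Additive Buyer with Independent Items}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For one additive buyer with independent nonnegative item values, the better of separate selling ($\SREV$) and grand bundling ($\BREV$) is known to earn a constant fraction of the optimal revenue. We show that the \emph{worse} of the two controls how much simple pricing loses:
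\[
    \OPT \le \PREV+6.6\min\{\SREV,\BREV\},
\]
where $\PREV$ is the best revenue from partitioning the items into bundles and posting a price for each. The proof determines $\OPT$ up to an additive $O(\SREV)$, as the expected sum of the item values capped at explicit, item-dependent levels. No fixed number of bundles attains this accuracy, and neither does the standard duality benchmark. For any number of additive buyers with mutually independent values, we obtain a deterministic dominant-strategy mechanism that earns the optimal Bayesian revenue minus at most $13.2$ times the revenue of separate auctions.
\end{abstract}

\section{Introduction}
How much revenue remains to be gained once a seller has grouped her items into bundles and priced each bundle? Some can remain even with one additive buyer and two independent items, where discounts and lotteries may help~\cite{HN17,HR15} and the optimal menu may be infinite~\cite{DDT17}. The usual way to limit this gain is multiplicative. If $\SREV$ is the best revenue from pricing the items one by one, and $\BREV$ the best revenue from pricing them as a whole, then the optimal revenue $\OPT$ is at most a constant times $M=\max\{\SREV,\BREV\}$.

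Such a guarantee leaves open a gain as large as the revenue itself. It also says little about differences of revenues, such as what two sellers gain by merging their catalogs. We look for an additive guarantee with a smaller error term.

\paragraph{From constant factors to capped welfare.}
After the logarithmic and polylogarithmic bounds of Hart and Nisan~\cite{HN17} and Li and Yao~\cite{LY13}, Babaioff, Immorlica, Lucier, and Weinberg~\cite{BILW20} proved $\OPT\le 6M$. The constant was lowered to $5.2$ by Ma and Simchi-Levi~\cite{MS21}, to $3.52$ by Cai et al.~\cite{CGJ26}, to $2.645$ by Huang~\cite{Hua26}, and to $2.5$ by Giannakopoulos and Hahn~\cite{GH26}, who also show that it is at least $2.19$. The argument of Cai et al.\ rests on the inequality
\begin{equation}\label{eq:source}
    \OPT\le \SREV+\sum_j\E[\min\{v_j,M\}],
\end{equation}
in which the item values $v_j$ are capped at $M$. Earlier analyses had placed the cap at $\SREV$.

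\paragraph{The additive gap.}
In these proofs the cap is chosen for convenience. We ask whether there is a \emph{correct} cap: one for which the capped welfare equals $\OPT$ up to $O(\SREV)$ in both directions, and is collected by a simple mechanism. Neither $M$ nor $\SREV$ has this property (Corollary~\ref{cor:er}). We find caps that do. They lie below $\SREV$, they vary from item to item, and they tell the seller which items to bundle together.

\paragraph{Our result.}
A \emph{partition mechanism} divides the items into disjoint bundles, posts a price for each, and lets the buyer take any collection of bundles. Let $\PREV$ be the best revenue of such a mechanism.
\begin{quote}
\textbf{Main result (Theorem~\ref{thm:main}).}
\emph{Consider one additive buyer with independent nonnegative values and $\SREV<\infty$. Then}
\[
    \OPT\le\PREV+6.6\min\{\SREV,\BREV\}.
\]
\emph{Moreover, the capped welfare $W$ defined in~\eqref{eq:W} satisfies}
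\[
    W-2.2\SREV\le\PREV\le\OPT\le W+4.4\SREV.
\]
\end{quote}
The first bound is attained by the better of separate selling and one explicit partition, which is computed, with its prices, from the monopoly revenue and two capped means of each item.

The new part of the first bound is the error term $O(\SREV)$. The term $O(\BREV)$ already follows from Huang's inequality $\OPT\le\SREV+\frac{\pi^2}{6}\BREV$~\cite{Hua26}. The theorem is informative when one of the two formats earns much more than the other, and it does not improve the worst-case factor $2.5$. In the same model we also prove the following.
\begin{itemize}
    \item Merging $m$ catalogs raises the optimal revenue by at most $(\ln m+6.6)\SREV$, and the coefficient of $\ln m$ is tight (Corollary~\ref{cor:merge}).
    \item For every set $I$ of items with complement $\bar I$, the loss $\OPT-\PREV$ is $O(\SREV(I)+\BREV(\bar I))$ (Theorem~\ref{thm:mixed}). This can be negligible even when $\SREV$ and $\BREV$ are comparable.
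    \item The order $\min\{\SREV,\BREV\}$ cannot be improved, however far apart the two revenues are (Theorem~\ref{thm:order}).
    \item With $n$ items and a fixed number of multi-item bundles, the worst-case loss is $\Theta(\log\log\log n)\SREV$ (Theorem~\ref{thm:few}). This factor grows slowly, but only a growing number of bundles removes it.
\end{itemize}
For any number of additive buyers with mutually independent values, second-price auctions with reserves and per-bundle entry fees come within $13.2\SREV$ of the optimal Bayesian revenue (Theorem~\ref{thm:many}).

\subsection{Technical Overview}
Write $V=\sum_jv_j$ and $M_{\max}=\max_jv_j$. Inequality~\eqref{eq:source} is derived from the benchmark of Cai, Devanur, and Weinberg~\cite{CDW16},
\begin{equation}\label{eq:cdw}
    \OPT\le\SREV+\E[V-M_{\max}],
\end{equation}
which concedes to the seller the full value of every item but the buyer's favorite. This can exceed $\OPT$ by an unbounded multiple of $\SREV$. We therefore have to show that every mechanism gives up \emph{many} of the buyer's largest values.

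\paragraph{Where the caps come from.}
Informally, take a bundle whose items earn $s$ when sold separately, and whose typical value is $e^\lambda s$. To lose only $O(s)$, the seller must keep the probability of rejection at about $e^{-\lambda}$. But at most $\lambda$ values exceed $s/\lambda$ on average, so the event that none does is roughly at least this likely. The price must be acceptable in that event, and so it cannot charge for value above $s/\lambda$. This suggests grouping the items by the order of magnitude of $\lambda$ and capping each group at its own level $s/\lambda$.

\paragraph{Redrawing the large values.}
To extend this reasoning to arbitrary mechanisms, we let the buyer misreport each large value as a small one, drawn from the size-biased distribution of that item's small values. If the mechanism still allocates the item, the buyer keeps the difference as utility. If it often withholds the item, a change of measure shows that it also withholds the item from truthful types with small values, which wastes more welfare than the large values are worth.

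\subsection{Further Related Work}
\paragraph{Caps and upper bounds.}
Our first step is a variant of the core--tail decomposition~\cite{LY13,BILW20}, with the favorite item treated as in~\cite{CDW16}. Giannakopoulos and Hahn~\cite{GH26} prove an upper bound with freely chosen item-wise caps. It retains the excesses over the caps other than the largest, whereas ours discards them all. Huang~\cite{Hua26} splits uncollected value into buyer utility and unallocated value, as we do, and bounds it by entropy tensorization. His bound also overshoots by an unbounded multiple of $\SREV$ (Corollary~\ref{cor:er}).

\paragraph{Partitions and near-optimal menus.}
The use of concentration to price large bundles goes back to Armstrong~\cite{Arm99} and Bakos and Brynjolfsson~\cite{BB99}. Partition mechanisms were studied in~\cite{BILW20}, and Rubinstein~\cite{Rub16} gave an approximation scheme for the best one. Lin, Shi, and Xie~\cite{LSX26} compute lottery menus earning $(1-\varepsilon)\OPT$. Their menu compression also uses a value-proportional draw to tie the allocation of high values to that of low values.

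\paragraph{Multiple buyers.}
Yao~\cite{Yao15} obtained a constant-factor guarantee from second-price auctions with entry fees, and Cai, Devanur, and Weinberg~\cite{CDW16} improved the constant. Our mechanism is of this type, with reserves and with one fee per bundle. Decoupling the buyers by fixed item thresholds is likewise a known device~\cite{CM16,CZ17}.

\section{Preliminaries}
There are $n$ items, and the buyer's values $v_1,\dots,v_n\ge0$ are independent. A mechanism assigns to each type $v$ allocation probabilities $x(v)\in[0,1]^n$ and a payment $\pi(v)$. With $u(v)=v\cdot x(v)-\pi(v)$, individual rationality (IR) and incentive compatibility (IC) read
\begin{equation}\label{eq:ic}
    u(v)\ge0,\qquad u(v)\ge u(v')+(v-v')\cdot x(v').
\end{equation}
As usual, mechanisms are defined on the whole orthant without loss of generality~\cite{HR15}. By~\eqref{eq:ic}, $u$ is nondecreasing, and along coordinate $j$ it is the integral of the nondecreasing function $x_j(\cdot,v_{-j})$. We write $z^+=\max\{z,0\}$ and use the following notation.
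\begin{itemize}
    \item $\OPT$ is the supremum of $\E[\pi(v)]$ over mechanisms satisfying~\eqref{eq:ic}. For a set $I$ of items, $\OPT(I)$, $\SREV(I)$, and so on refer to selling $I$ alone.
    \item $p_j(z)=\Pr(v_j>z)$ and $K(z)=\sum_jp_j(z)$.
    \item $r_j=\sup_{z>0}zp_j(z)$ and $S=\SREV=\sum_jr_j$, so that $K(z)\le S/z$. We assume $0<S<\infty$. (If $S=0$, no mechanism has positive revenue, and we set $W=0$.)
    \item $C_j(t)=\E[\min\{v_j^+,t\}]=\int_0^tp_j(z)\,dz$ is the capped mean. Since $p_j(z)\le r_j/z$,
    \begin{equation}\label{eq:log}
        0\le C_j(t')-C_j(t)\le r_j\ln(t'/t)\qquad\text{for }0<t\le t'.
    \end{equation}
    \item $d_j=C_j(S)/r_j$ is the \emph{depth} of item $j$, with $d_j=0$ if $r_j=0$. The \emph{classes} are
    \[
        G_3=\{j:d_j\le e^8\},\qquad G_k=\{j:e^{2^{k-1}}<d_j\le e^{2^k}\}\quad(k\ge4).
    \]
    \item $S_k=\sum_{j\in G_k}r_j$, and $T_k=S_k/2^k$ is the cap of class $k$. The \emph{graded welfare} is
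    \begin{equation}\label{eq:W}
        W=\sum_{k\ge3}\sum_{j\in G_k}C_j(T_k).
    \end{equation}
    Classes with $S_k=0$ contribute nothing and are omitted from all sums.
\end{itemize}
In Section~\ref{sec:upper} we allow slightly more: $v_j\ge-c_j$ for constants $c_j\ge0$, with mechanisms defined on $\prod_j[-c_j,\infty)$. The definitions of $S$ and $W$ involve only the $v_j^+$ and are unchanged. This generality is used only for Theorem~\ref{thm:many}.

\section{Proof Overview}
The argument has four parts.
\begin{enumerate}
    \item \textbf{Removing the Tail (Lemma~\ref{lem:tail}):} At a cost of $1.5S$ we pass to values conditioned to be at most $2S$. We keep two negative terms in the bound, the buyer's utility and the value left unallocated.
    \item \textbf{Redrawing the Large Values (Lemma~\ref{lem:rent}):} Up to $0.05S$, these two terms cancel all value above $8T_k$ in every class $k\ge4$. This gives $\OPT\le W+4.4S$.
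    \item \textbf{Pricing the Classes (Lemma~\ref{lem:bundle}):} An exponential-moment bound shows that class $k$, sold as one bundle, earns its share of $W$ minus at most $2.2S_k$. Hence $\OPT\le\PREV+6.6S$.
    \item \textbf{The Case of Small $\BREV$ (Section~\ref{sec:main}):} Separate selling is itself a partition mechanism, and it loses at most $6.2\BREV$.
\end{enumerate}

\section{Reducing $\OPT$ to the Graded Welfare}\label{sec:upper}
Fix a mechanism $(x,\pi)$. Let $y_j=v_j$ if $v_j\le2S$. Otherwise, let $y_j$ be an independent draw from the law of $v_j$ conditioned on $v_j\le2S$. Then $y\le v$, the coordinates of $y$ are independent, and $y$ has the law of $v$ conditioned on the event
\[
    \mathcal E=\{v_j\le2S\text{ for all }j\},\qquad \Pr(\mathcal E)\ge1-K(2S)\ge\tfrac12.
\]
Let $U_j=\E[y_j^+(1-x_j(y))]$ be the expected unallocated value of item $j$.

\begin{lemma}[Removing the Tail]\label{lem:tail}
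$\displaystyle \E[\pi(v)]\le \frac32S+\sum_j\E[y_j^+]-\E[u(y)]-\frac12\sum_jU_j$.
\end{lemma}
\begin{proof}
Define
\[
    \tau_j(v)=\int_0^{v_j^+}\bigl(x_j(v)-x_j(z,v_{-j})\bigr)\,dz\ge0.
\]
For fixed $v_{-j}$, this is the payment of a buyer with value $v_j^+$ in the single-item mechanism with monotone allocation rule $x_j(\cdot,v_{-j})$. A posted price is optimal for one item~\cite{Mye81}, so independence gives $\E[\tau_j(v)]\le r_j$. We bound $\pi(v)$ in two cases.
\begin{itemize}
    \item \textbf{On $\mathcal E$:} Here $v=y$, so $\pi(v)\le\sum_jy_j^+-\sum_jy_j^+(1-x_j(y))-u(y)$.
    \item \textbf{Off $\mathcal E$:} Let $J$ be an item of highest value, so $v_J>2S\ge y_J^+$. Since $u$ is nondecreasing and $x_J\le1$,
    \[
        u(v)=u(y_J^+,v_{-J})+\int_{y_J^+}^{v_J}x_J(z,v_{-J})\,dz\ge u(y)+v_Jx_J(v)-\tau_J(v)-y_J^+.
    \]
    Hence $\pi(v)\le\sum_{j\ne J}v_j^++y_J^++\tau_J(v)-u(y)$.
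\end{itemize}
Let $F_j$ be the event that $v_j>2S$ and $v_i\ge v_j$ for some $i\ne j$. In both cases,
\[
    \pi(v)\le\sum_j\bigl(y_j^++\tau_j(v)+v_j\one[F_j]\bigr)-u(y)-\one[\mathcal E]\sum_jy_j^+(1-x_j(y)).
\]
Given $v_j=z>2S$, the event $F_j$ has probability at most $S/z$. Thus $\sum_j\E[v_j\one[F_j]]\le S\,K(2S)\le S/2$. Conditioning on $\mathcal E$ does not change the law of $y$, so the last term subtracted has expectation $\Pr(\mathcal E)\sum_jU_j\ge\frac12\sum_jU_j$. Together with $\sum_j\E[\tau_j(v)]\le S$, this proves the lemma.
\end{proof}

The next lemma is the main step. It bounds the two negative terms from below.

\begin{lemma}[Redrawing the Large Values]\label{lem:rent}
\[
    \E[u(y)]+\frac12\sum_jU_j\ \ge\ \sum_{k\ge4}\sum_{j\in G_k}\E[(y_j-8T_k)^+]-0.05S.
\]
\end{lemma}
\begin{proof}
For $k\ge4$, put
\[
    h_k=2^{k-2},\qquad t_k=8T_k=\frac{2S_k}{h_k},\qquad \ell_k=\ln\frac{2S}{t_k}=\ln\frac{h_kS}{S_k}.
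\]
Every $j\in G_k$ has $d_j>e^{2h_k}$. For such $j$, put
\[
    q_j=\Pr(y_j>t_k),\quad a_j=\E\bigl[y_j^+\one[y_j\le t_k]\bigr],\quad b_j=\E[(y_j-t_k)^+],\quad \varepsilon_j=r_j\ell_k^2e^{-h_k}.
\]
Since $y_j\le\min\{v_j,2S\}$, we have
\begin{equation}\label{eq:basic}
    t_kq_j\le r_j,\qquad \sum_{j\in G_k}q_j\le \frac{h_k}{2},\qquad b_j\le r_j\ell_k.
\end{equation}
We will show that the left side of the lemma is at least $\sum_{k\ge4}\sum_{j\in G_k}(b_j-\varepsilon_j)$. This suffices: as $z\ln^2(1/z)\le4e^{-2}$ on $(0,1]$,
\[
    \sum_{k\ge4}\sum_{j\in G_k}\varepsilon_j=\sum_{k\ge4}S_k\ln^2\Bigl(\frac{h_kS}{S_k}\Bigr)e^{-h_k}\le\frac{4S}{e^2}\sum_{k\ge4}h_ke^{-h_k}<0.05S.
\]

\paragraph{Active classes.}
Call a class $k\ge4$ \emph{active} if $\ell_k\le e^{2h_k}/4$. In an inactive class, $b_j\le r_j\ell_k\le4r_j\ell_k^2e^{-2h_k}\le\varepsilon_j$, so its terms can be dropped. For $j$ in an active class we use $\E[y_j^+]\ge C_j(2S)-2Sp_j(2S)\ge(d_j-1)r_j$ to get
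\begin{equation}\label{eq:small}
    a_j=\E[y_j^+]-t_kq_j-b_j\ge r_j\bigl(e^{2h_k}-2-\ell_k\bigr)\ge\tfrac12r_je^{2h_k}.
\end{equation}

\paragraph{The misreports.}
All densities below are relative to the law of the corresponding coordinate of $y$. For $j$ in an active class $k$, let
\[
    g_j(z)=\frac{z^+\one[z\le t_k]}{a_j},\qquad f_j(z)=\one[z\le t_k]+q_jg_j(z).
\]
Set $w_j=y_j$ if $y_j\le t_k$. Otherwise, let $w_j$ be an independent draw with density $g_j$. Then $w_j$ has density $f_j$, and $y_j-w_j\ge(y_j-t_k)^+$.

Let $y^{(k)}$ be $y$ with $y_j$ replaced by $w_j$ in every active class of index at most $k$. In particular $y^{(3)}=y$. For active $k$, incentive compatibility gives
\[
    u(y^{(k-1)})-u(y^{(k)})\ge\sum_{j\in G_k}(y_j-t_k)^+x_j(y^{(k)}).
\]
Summing over $k$ and using $u\ge0$ at the last vector,
\begin{equation}\label{eq:chain}
    \E[u(y)]\ge\sum_{k\text{ active}}\ \sum_{j\in G_k}\E\bigl[(y_j-t_k)^+x_j(y^{(k)})\bigr].
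\end{equation}

\paragraph{Changing the measure.}
Fix $j$ in an active class $k$. Let $L=\prod_if_i(y_i)$, where $i$ ranges over the items other than $j$ in active classes of index at most $k$. Conditioned on any value $y_j>t_k$, the vector $y^{(k)}$ has independent coordinates, with density $g_j$ in coordinate $j$ and density $f_i$ in each other replaced coordinate. Writing $\xi=1-x_j(y)$ and using $\E[g_j(y_j)L]=1$, we obtain
\begin{equation}\label{eq:change}
    \E\bigl[(y_j-t_k)^+x_j(y^{(k)})\bigr]=b_j\,\E[g_j(y_j)L\,x_j(y)]=b_j-b_j\,\E[g_j(y_j)L\xi].
\end{equation}

For $i$ in an active class $l$, we have $g_i\le t_l/a_i$ and $\E[g_i(y_i)]=1$. By~\eqref{eq:basic} and~\eqref{eq:small},
\[
    \E[f_i(y_i)^2]=1+q_i+q_i^2\,\E[g_i(y_i)^2]\le1+q_i+\frac{q_ir_i}{a_i}\le\exp\bigl(q_i+2q_ie^{-2h_l}\bigr).
\]
Since $\sum_{l=4}^kh_l/2=h_k-2$ and $\sum_{l\ge4}h_le^{-2h_l}<1$, independence yields
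\begin{equation}\label{eq:second}
    \E[L^2]\le\exp\Bigl(\sum_{l=4}^k\bigl(h_l/2+h_le^{-2h_l}\bigr)\Bigr)\le e^{h_k}.
\end{equation}
This is why we redraw the classes in order of increasing depth: the deeper classes do not yet appear in $L$.

\paragraph{Charging to unallocated value.}
By the AM--GM inequality and $\xi^2\le\xi$,
\[
    b_jL\xi\le\frac{a_j}{2}\,\xi+\frac{b_j^2}{2a_j}\,L^2.
\]
Multiply by $g_j(y_j)$ and take expectations. We have $a_jg_j(y_j)\le y_j^+$, and $L$ is independent of $y_j$. With~\eqref{eq:basic}, \eqref{eq:small}, and~\eqref{eq:second}, this gives
\[
    b_j\,\E[g_j(y_j)L\xi]\le\frac{U_j}{2}+\frac{r_j^2\ell_k^2\,e^{h_k}}{r_je^{2h_k}}=\frac{U_j}{2}+\varepsilon_j.
\]
So the left side of~\eqref{eq:change} is at least $b_j-\varepsilon_j-U_j/2$. Substituting in~\eqref{eq:chain}, and recalling that every $U_j$ is nonnegative, finishes the proof.
\end{proof}

\begin{corollary}\label{cor:upper}
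Every IC and IR mechanism satisfies $\E[\pi(v)]\le W+4.4S$.
\end{corollary}
\begin{proof}
By Lemmas~\ref{lem:tail} and~\ref{lem:rent}, and then by~\eqref{eq:log},
\begin{align*}
    \E[\pi(v)]&\le1.55S+\sum_{j\in G_3}C_j(2S)+\sum_{k\ge4}\sum_{j\in G_k}C_j(8T_k)\\
    &\le1.55S+W+S_3\ln\frac{2S}{S_3}+\sum_{k\ge3}S_k\ln8.
\end{align*}
Now $S_3\ln(2S/S_3)\le2S/e$, and $1.55+2/e+\ln8<4.37$.
\end{proof}

\section{Collecting the Graded Welfare via Exponential Moments}
We return to nonnegative values. The following Chernoff-type estimate prices one bundle.

\begin{lemma}[Pricing a Bundle]\label{lem:bundle}
Let $Z=\sum_jZ_j$ be a finite sum of independent nonnegative variables with $\sum_j\Pr(Z_j>z)\le s/z$ for all $z>0$. For $T>0$, let $\mu=\sum_j\E[\min\{Z_j,T\}]$. Then
\begin{equation}\label{eq:chernoff}
    \Pr(Z\le\mu-0.8s-tT)\le e^{-t}\qquad\text{for all }t\ge0.
\end{equation}
If moreover $T=s/\lambda$, where $\lambda\ge8$ and $\mu\le e^\lambda s$, then the price $P=(\mu-0.8s-(\lambda+\ln\lambda)T)^+$ satisfies
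\[
    P\Pr(Z>P)\ge\mu-2.2s.
\]
\end{lemma}
\begin{proof}
Using independence and $-\ln z\ge1-z$,
\begin{align*}
    -T\ln\E[e^{-Z/T}]\ge T\sum_j\E[1-e^{-Z_j/T}]&=\int_0^\infty e^{-z/T}\sum_j\Pr(Z_j>z)\,dz\\
    &\ge\mu-s\int_0^1\frac{1-e^{-z}}{z}\,dz.
\end{align*}
The last integral is at most $1-\frac14+\frac1{18}-\frac1{96}+\frac1{600}<0.8$. Markov's inequality for $e^{-Z/T}$ gives~\eqref{eq:chernoff}.

For the second claim, \eqref{eq:chernoff} shows that $P\Pr(Z\le P)\le\mu e^{-\lambda}/\lambda\le s/\lambda$ when $P>0$. The same bound is trivial when $P=0$. Therefore
\[
    P\Pr(Z>P)\ge\mu-s\Bigl(1.8+\frac{1+\ln\lambda}{\lambda}\Bigr),
\]
and $(1+\ln\lambda)/\lambda\le(1+\ln8)/8<0.4$.
\end{proof}

For $j\in G_k$ we have $C_j(T_k)\le C_j(S)\le e^{2^k}r_j$. The lemma thus applies to class $k$ with $s=S_k$ and $\lambda=2^k$. Summing over the classes gives:
\begin{corollary}\label{cor:lower}
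Selling each class as one bundle, at the price in Lemma~\ref{lem:bundle}, earns at least $W-2.2S$.
\end{corollary}

\section{Proof of the Main Theorem}\label{sec:main}
It remains to treat the case of small $\BREV$. One could quote~\cite{Hua26} here. We give a short second-moment argument in the spirit of~\cite{CGJ26} instead, since we reuse it below.

\begin{lemma}\label{lem:brev}
Let $B=\BREV\in(0,\infty)$. Then $K(z)\le2B/z$ for $z\ge2B$, and $\sum_jC_j(2B)\le5.2B$.
\end{lemma}
\begin{proof}
For $z\ge2B$, independence gives $1-e^{-K(z)}\le\Pr(M_{\max}>z)\le B/z\le\frac12$. Hence $K(z)\le-\ln(1-B/z)\le2B/z$. Next, $\sum_j\min\{v_j,2B\}$ has mean $\mu=\sum_jC_j(2B)$ and variance at most $2B\mu$. By Cantelli's inequality, it exceeds $\mu/2$ with probability at least $\mu/(\mu+8B)$. So $B\ge\mu^2/(2\mu+16B)$, which means $\mu\le(1+\sqrt{17})B<5.2B$.
\end{proof}

\begin{theorem}\label{thm:main}
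For one additive buyer with independent nonnegative item values and $\SREV<\infty$,
\[
    W-2.2\SREV\le\PREV\le\OPT\le W+4.4\SREV,
\]
and $\OPT\le\PREV+6.6\min\{\SREV,\BREV\}$.
\end{theorem}
\begin{proof}
The first chain follows from Corollaries~\ref{cor:upper} and~\ref{cor:lower}, and it implies $\OPT\le\PREV+6.6S$.

For a highest-valued item $J$ we have $u(v)\ge v_Jx_J(v)-\tau_J(v)$, so $\pi(v)\le\tau_J(v)+V-M_{\max}$. This recovers~\eqref{eq:cdw}. Let $N(z)$ count the values above $z$. Then $V-M_{\max}=\int_0^\infty(N(z)-1)^+dz$, and $\E[(N(z)-1)^+]\le\min\{K(z),K(z)^2/2\}$. By Lemma~\ref{lem:brev},
\[
    \E[V-M_{\max}]\le\sum_jC_j(2B)+\int_{2B}^\infty\frac{2B^2}{z^2}\,dz\le6.2B.
\]
Since $S\le\PREV$, we conclude that $\OPT\le\PREV+6.2\BREV$.
\end{proof}

\section{Consequences and Extensions}
The first three results of this section assume the setting of Theorem~\ref{thm:main}. We begin by comparing our upper bound with earlier ones. Huang's bound~\cite{Hua26} is
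\begin{equation}\label{eq:huang}
    \OPT\le\SREV+\int_0^\infty\varphi(\Pr(V>z))\,dz,\qquad\varphi(q)=q+(1-q)\ln(1-q).
\end{equation}

\begin{corollary}[Equal-Revenue Items]\label{cor:er}
For $n$ items with $p_j(z)=\min\{1,1/z\}$, so that $\SREV=n$,
\[
    \OPT=n\bigl(\ln n-\ln\ln\ln n+O(1)\bigr)\qquad\text{as }n\to\infty.
\]
The right sides of~\eqref{eq:source}, \eqref{eq:cdw}, and~\eqref{eq:huang}, and the welfare capped at $\SREV$, are all at least $n(\ln n-1)$.
\end{corollary}
\begin{proof}
Here $C_j(t)=1+\ln t$ for $t\ge1$, so every item has depth $1+\ln n$. All items lie in one class $k$ with $2^k=\Theta(\ln\ln n)$, and $W=n(1+\ln n-\ln2^k)$ for large $n$. Theorem~\ref{thm:main} gives the estimate of $\OPT$.

The claims for the caps $\SREV$ and $M$ follow from the formula for $C_j$. For $i\ge2$, the $i$th highest value has mean $n/(i-1)$, so $\E[V-M_{\max}]\ge n\ln n$. Finally, $\varphi$ is increasing and $\varphi(1-e^{-t})=1-(1+t)e^{-t}$. By~\eqref{eq:chernoff} with $s=T=n$, the integral in~\eqref{eq:huang} is at least $n(\ln n+0.2)-n\int_0^\infty(1+t)e^{-t}dt=n(\ln n-1.8)$.
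\end{proof}

Hart and Nisan~\cite{HN17} showed that merging two independent catalogs at most doubles their total revenue. Raising values can lower revenue~\cite{HR15}, but for independent items only by a constant factor~\cite{RW15}. Both facts have additive versions.

\begin{corollary}[Merging and Monotonicity]\label{cor:merge}
\leavevmode
\begin{enumerate}
    \item[(i)] If $I_1,\dots,I_m$ partition the items, then $\OPT\le\sum_i\OPT(I_i)+(\ln m+6.6)\SREV$. The coefficient of $\ln m$ cannot be reduced.
    \item[(ii)] Replacing the values by independent values that stochastically dominate them lowers $\OPT$ by at most $6.6\min\{\SREV,\BREV\}$, measured in the original instance.
\end{enumerate}
\end{corollary}
\begin{proof}
For (i), sell each set $I_i\cap G_k$ as a bundle, and let $S_{ik}=\SREV(I_i\cap G_k)$. Apply Lemma~\ref{lem:bundle} with $s=S_{ik}$ and $\lambda=2^k$ whenever $S_{ik}>0$. By~\eqref{eq:log} and Jensen's inequality,
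\[
    \sum_i\OPT(I_i)\ge W-2.2S-\sum_{k}\sum_iS_{ik}\ln\frac{S_k}{S_{ik}}\ge W-(2.2+\ln m)S.
\]
Now use Corollary~\ref{cor:upper}. For tightness, split $n$ equal-revenue items into $m$ equal parts. For $n$ large, Corollary~\ref{cor:er} shows that merging gains $n(\ln m+O(1))$, with an absolute implied constant. Part (ii) holds because raising values cannot lower $\PREV$.
\end{proof}

The choice between the two error terms need not be the same for all items. This matters when a set suited to bundling is joined with a set suited to separate sale.

\begin{theorem}\label{thm:mixed}
For every set $I$ of items with complement $\bar I$,
\[
    \OPT\le\PREV+8\SREV(I)+16\BREV(\bar I).
\]
\end{theorem}
\begin{proof}
Let $B=\BREV(\bar I)$. If $B=0$, Theorem~\ref{thm:main} applies, so let $B>0$. Put $\Gamma=\SREV(I)+2B$. By Lemma~\ref{lem:brev} applied to $\bar I$, the full instance has $K(z)\le\Gamma/z$ for $z\ge2\Gamma$. Define $y$ with the threshold $2\Gamma$. Define classes and $W$ for the items of $I$ only, using the depths $C_j(\Gamma)/r_j$.

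Apart from $\sum_j\E[\tau_j]\le S$, the proof of Lemma~\ref{lem:tail} uses only the bound on $K$ at and above the threshold. So that lemma holds with $S+\Gamma/2\le\SREV(\bar I)+3\Gamma/2$ in place of $3S/2$. Since $\sum_kS_k\le\Gamma$, Lemma~\ref{lem:rent} and the computation in Corollary~\ref{cor:upper} hold with $\Gamma$ in place of $S$; the items of $\bar I$ are never redrawn there. Hence
\[
    \OPT\le\SREV(\bar I)+\sum_{j\in\bar I}C_j(2\Gamma)+W+4.4\Gamma.
\]
By Lemma~\ref{lem:brev}, the sum over $\bar I$ is at most $5.2B+2B\ln(\Gamma/B)\le5.2B+2\Gamma/e$. Selling $\bar I$ separately and $I$ by classes earns at least $\SREV(\bar I)+W-2.2\SREV(I)$. The difference is at most $7.4\SREV(I)+15.5B$.
\end{proof}

Now suppose there are several additive buyers, where buyer $i$ has value $v_{ij}\ge0$ for item $j$. Let $R_j$ be the optimal revenue from auctioning item $j$ alone, and let $\SREV=\sum_jR_j$. Let $\OPT$ be the optimal revenue of a Bayesian incentive-compatible, interim individually rational mechanism.

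\begin{theorem}\label{thm:many}
If all the $v_{ij}$ are mutually independent and $\SREV<\infty$, then some deterministic, dominant-strategy incentive-compatible, ex-post individually rational mechanism earns at least $\OPT-13.2\SREV$.
\end{theorem}
\begin{proof}
Items with $R_j=0$ are worthless and can be discarded. Set $c_j=4R_j$. For buyer $i$, compute the single-buyer quantities $r_{ij}$, $S^{(i)}$, $W^{(i)}$, and the classes from the net values $v_{ij}-c_j$.

\paragraph{Decoupling the buyers.}
Let $(x_i,\pi_i)$ be buyer $i$'s interim allocation and payment in any admissible mechanism. Then $(x_i,\pi_i-c\cdot x_i)$ satisfies~\eqref{eq:ic} for the net values. Each item is sold at most once, so Corollary~\ref{cor:upper} gives
\[
    \OPT\le4\SREV+\sum_i\bigl(W^{(i)}+4.4S^{(i)}\bigr).
\]
A common posted price shows that $\Pr(\max_iv_{ij}>z)\le R_j/z$. So if item $j$ is offered to the buyers in turn at prices $z_i\ge c_j$, each finds it available with probability at least $3/4$. It follows that
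\begin{equation}\label{eq:sequential}
    \sum_iz_i\Pr(v_{ij}>z_i)\le\tfrac43R_j\qquad\text{whenever all }z_i\ge c_j.
\end{equation}
In particular $\sum_ir_{ij}\le\frac43R_j$, and so $\sum_iS^{(i)}\le\frac43\SREV$.

\paragraph{The mechanism.}
Let $\beta_{ij}$ be the larger of $c_j$ and the other buyers' highest bid on item $j$, and let $Z_{ij}=(v_{ij}-\beta_{ij})^+$. Each class of buyer $i$ has a fee that depends only on the prior. She pays it if the sum of $Z_{ij}$ over the class exceeds it. She then receives each item of the class with $v_{ij}>\beta_{ij}$, at price $\beta_{ij}$. Only a strictly highest bidder can receive an item, so this is feasible. Each buyer gets her best option from a menu that does not depend on her bid and includes buying nothing. This gives both incentive properties.

\paragraph{Its revenue.}
For fixed $i$, the $Z_{ij}$ are independent and satisfy $Z_{ij}\le(v_{ij}-c_j)^+$. Lemma~\ref{lem:bundle} therefore applies to her class $k$ with $s=S_k^{(i)}$ and $\lambda=2^k$, and we use its price as the fee. Her expected fees are at least
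\[
    W^{(i)}-2.2S^{(i)}-\sum_j\E\bigl[(v_{ij}-c_j)^+-Z_{ij}\bigr].
\]
For each item $j$, inequality~\eqref{eq:sequential} gives
\begin{align*}
    \sum_i\E\bigl[(v_{ij}-c_j)^+-Z_{ij}\bigr]&=\int_{c_j}^\infty\sum_i\Pr(v_{ij}>z)\Pr\Bigl(\max_{i'\ne i}v_{i'j}>z\Bigr)dz\\
    &\le\int_{c_j}^\infty\frac{4R_j^2}{3z^2}\,dz=\frac{R_j}{3}.
\end{align*}
The total loss is thus at most $\bigl(4+6.6\cdot\frac43+\frac13\bigr)\SREV\le13.2\SREV$.
\end{proof}

\section{Limits of the Guarantee}
We return to one buyer with independent values. We do not know the best constant in Theorem~\ref{thm:main}, but the order of the error term is right.

\begin{theorem}\label{thm:order}
There are instances with $\BREV/\SREV$ arbitrarily large, and instances with $\SREV/\BREV$ arbitrarily large, on which $\OPT-\PREV\ge\frac1{13}\min\{\SREV,\BREV\}$.
\end{theorem}
\begin{proof}
We start from an example in~\cite{HN17}: two items uniform on $\{0,1,2\}$. Both partitions earn $4/3$, while offering either item for $2$ or both for $3$ earns $13/9$. For independent $X,Z\ge0$ and any price $P$, conditioning on $Z$ gives
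\[
    P\Pr(X+Z>P)\le\sup_zz\Pr(X>z)+\E[Z].
\]
So adding independent items raises $\PREV$ by at most their expected total value. If this value can be extracted up to $o(1)$, then $\OPT-\PREV\ge1/9-o(1)$. Fix a large integer $w$.
\begin{itemize}
    \item Add $N\to\infty$ items in $[0,1]$ with $p_j(z)=\min\{1,r/z\}$ for $z<1$, where $r=w/(N\ln N)$. Their sum has mean $w+o(1)$ and variance at most $2Nr=o(1)$, so as a bundle they earn $w-o(1)$. Here $\SREV\to4/3$ and $\BREV\ge w-o(1)$.
    \item Alternatively, add $w$ items, the $i$th worth $H^i$ with probability $H^{-i}$ and zero otherwise, and let $H\to\infty$. Separate prices extract their full value, so $\SREV=w+4/3$. Grand-bundle prices up to $4$ earn at most $4/3+o(1)$. If the price exceeds $4+\sum_{l<i}H^l$ but not $4+\sum_{l\le i}H^l$, a sale needs a nonzero item of index at least $i$, and the revenue is at most $1+o(1)$. So $\BREV\to4/3$.
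\end{itemize}
In both cases the minimum tends to $4/3$, and $(1/9)/(4/3)=1/12$.
\end{proof}

Let $\PREV_m$ be the best revenue of a partition with at most $m$ multi-item bundles and any number of single items.

\begin{theorem}\label{thm:few}
As $n\to\infty$, every $n$-item instance satisfies $\OPT\le\BREV+(\ln\ln\ln n+O(1))\SREV$. For each fixed $m\ge1$ and all large $n$, some $n$-item instance has
\[
    \OPT-\PREV_m\ge\Bigl(\frac{\ln\ln\ln n}{(m+1)^2}-O_m(1)\Bigr)\SREV.
\]
\end{theorem}
\begin{proof}
Since $K(z)\le\min\{n,S/z\}$, we have $W\le\sum_jC_j(S)\le S(1+\ln n)$. Apply Lemma~\ref{lem:bundle} to all the items with $s=S$ and $\lambda=\max\{8,\ln(1+\ln n)\}$. With~\eqref{eq:log}, it gives $\BREV\ge W-(2.2+\ln\lambda)S$. The first claim now follows from Corollary~\ref{cor:upper}.

\paragraph{The instance.}
From now on, implied constants may depend on $m$. Let $D=(\ln\ln\ln n-1)/(m+1)$. For $k=1,\dots,m+1$, group $k$ has $n_k=\lceil\exp\exp\exp(kD)\rceil$ items with values in $[0,1]$ and $p_j(z)=\min\{1,1/(n_kz)\}$ for $z<1$. For large $n$ these are fewer than $n$ items, and we fill up with worthless ones.

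An item of group $k$ has $r_j=1/n_k$ and $\E[v_j^2]\le2r_j$. Thus $S=m+1$. Group $k$ has expected value $\rho_k=1+\ln n_k$, and $\ln\ln\rho_k=kD+o(1)$. Selling each group as a bundle, and using~\eqref{eq:log} and Lemma~\ref{lem:bundle} with $s=1$ and $\lambda=\ln\rho_k$, gives
\begin{equation}\label{eq:groups}
    \OPT\ge\E[V]-D\sum_{k=1}^{m+1}k-O(1).
\end{equation}

\paragraph{The loss on one bundle.}
Consider a multi-item bundle with value $Z$, mean $\mu$, and separate revenue $s\le m+1$. Its \emph{level} $\kappa$ is the largest $k$ such that it contains at least a $1/D$ fraction of group $k$, or $0$ if there is no such $k$. We claim that its revenue is at most
\begin{equation}\label{eq:level}
    \mu-s\kappa D+O(1).
\end{equation}
This is clear for $\kappa=0$. Otherwise $\mu\ge\rho_\kappa/D$. Let $T=4(m+1)e^{-\kappa D}$, which lies in $[2/n_1,1)$ for large $D$. Each value exceeds $T$ with probability $r_j/T\le1/2$. So all values in the bundle are at most $T$ with probability at least $e^{-2s/T}\ge\rho_\kappa^{-1/2}$.

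Conditioned on this event, $Z$ has mean at most $\mu-s\ln(1/T)$ and variance at most $2s$. Let $c=2\sqrt{m+1}$ and $P_0=\mu-s\ln(1/T)+c$. Chebyshev's inequality gives $\Pr(Z\le P_0)\ge\frac12\rho_\kappa^{-1/2}$. There are three ranges of prices.
\begin{itemize}
    \item A price of at most $P_0$ earns at most $P_0=\mu-s\kappa D+O(1)$.
    \item A price in $(P_0,\mu+c]$ earns at most $(\mu+c)(1-\frac12\rho_\kappa^{-1/2})\le\mu+c-\sqrt{\rho_\kappa}/(2D)$.
    \item A price $\mu+z$ with $z>c$ earns at most $(\mu+z)\cdot2s/z^2\le(\mu+c)/2$.
\end{itemize}
Since $\rho_\kappa\ge\exp\exp D$, the last two bounds are below $\mu-(m+1)^2D$ for large $D$. This proves~\eqref{eq:level}.

\paragraph{Summing the losses.}
Take a partition with at most $m$ multi-item bundles, and let $\kappa_j$ be the level of the bundle containing item $j$. An item of group $k$ sold alone loses $(\rho_k-1)r_j\ge(m+2)Dr_j$ relative to its mean, so for such items we set $\kappa_j=m+2$. By~\eqref{eq:level}, the partition earns at most $\E[V]-D\sum_jr_j\kappa_j-O(1)$.

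All but an $m/D$ fraction of group $k$ has $\kappa_j\ge k$. Moreover, some $k\in\{1,\dots,m+1\}$ is not the level of any multi-item bundle, and all but an $m/D$ fraction of that group has $\kappa_j\ge k+1$. Hence
\[
    \PREV_m\le\E[V]-D\Bigl(1+\sum_{k=1}^{m+1}k\Bigr)+O(1).
\]
Comparing with~\eqref{eq:groups} gives $\OPT-\PREV_m\ge D-O(1)$. As $S=m+1$, this is the second claim.
\end{proof}

\end{document}
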